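# An 11.5-approximation algorithm for lower-bounded k-median

Claude

*Autonomous unpublished manuscript*

**Abstract** In the lower-bounded k-median problem, at most $k$ facilities may be opened and each of them must serve at least $B$ clients. Wu et al. gave a $(516+\epsilon)$-approximation, and a combination of other known results gives a ratio of about 86. We present a deterministic polynomial-time 11.5-approximation that violates neither constraint. It runs a local search on an auxiliary objective and then closes facilities one at a time.

**Keywords** approximation algorithm, k-median, lower bounds, local search

## 1 Introduction

The metric k-median problem asks for at most $k$ facilities that minimize the total distance from the clients to their nearest open facility. It admits a $(2+\epsilon)$-approximation [1], and a recent preprint gives the optimal ratio $1+2/e+\epsilon$ [2].

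When clustering is used for anonymization, no cluster may be too small. For facility location, such lower bounds were introduced by Karger and Minkoff [3] and Guha et al. [4], who gave bi-criteria algorithms. Svitkina [5] obtained the first constant ratio without violation, and Ahmadian and Swamy [6] reduced it to 82.6. We study the k-median version.

**Definition 1** (Lower-bounded k-median (LBK)). We are given clients $\mathcal C$ and facilities $\mathcal F$ in a metric $d$, and positive integers $k$ and $B\le|\mathcal C|$. A solution opens at most $k$ facilities and assigns every client to one of them, so that each open facility receives at least $B$ clients. The total assignment distance is to be minimized.

Wu et al. [7] obtained the ratio $516+\epsilon$ by a reduction to capacitated facility location. Constant ratios were also given by Han et al. [8] (168, as we recall it) and by Arutyunova and Schmidt [9]. The best ratio that we can extract from earlier work is $82.6+2\rho\approx 86.1$, where $\rho$ is the ratio for k-median. It is obtained by computing a solution with [6], ignoring $k$, and keeping only the open facility nearest to each center of a k-median solution. Ratios below 5 are known if time exponential in $k$ is allowed [10].

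**Theorem 1.** LBK has a deterministic polynomial-time 11.5-approximation algorithm.

Section 2 shows that the lower bounds add little to the cost of a facility set in which no single closure is very profitable. Section 3 gives the algorithm, which has two phases. Phase I finds such a set with small k-median cost by local search. Plain local search performs badly under lower bounds [6], so we use an auxiliary objective. Phase II gradually raises the weight of the lower bounds in the objective and closes facilities as it does so.

Several ingredients come from earlier work. The artificial opening costs are those of [3, 4], and viewing a closed facility as a supply of clients is due to [5]. Projecting an optimal solution onto a given facility set is used in [10]. Our swaps build on [11, 12], and an auxiliary objective for k-median appears in [13]. Lemma 3 extends the analysis of uniform capacitated facility location by Aggarwal et al. [14] to simultaneous exchanges. Phase II adapts greedy augmentation with a varying scale [15, 16].

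## 2 Stable facility sets

We may assume that distances are integers and that $k\le|\mathcal C|/B$. A set $T\subseteq\mathcal F$ is *admissible* if $1\le|T|\le k$. Each facility $t$ has $B$ *slots* at its position. Let $A_t$ be the set of the $B$ clients nearest to $t$, and let $r_t=\sum_{j\in A_t}d(j,t)$. For admissible $T$, define:

- $c(T)$, the minimum cost of a feasible solution that opens exactly $T$;
- $p(T)$, the minimum cost of matching all slots of $T$ to distinct clients;
- $q(T)=\sum_j d(j,T)$ and $e(T)=c(T)-q(T)$;
- $r(T)=\sum_{t\in T}r_t$ and $Q(T)=q(T)+0.7\,r(T)$.

Both $c$ and $p$ are computable by minimum-cost flow, and $p(T)\le c(T)$. We write $T-t$ for $T\setminus\{t\}$, and $a^+$ for $\max\{a,0\}$.

Fix an optimal solution of cost $\mathrm{OPT}$, with facility set $O$ and clusters $C_o$. In it, client $j$ is served by $o(j)$ at distance $o_j$. Note that $r(O)\le\mathrm{OPT}$.

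Given $T$, let $h(j)$ be a facility of $T$ nearest to $j$, and put $s_j=d(j,T)$ and $N_t=h^{-1}(t)$. For $o\in O$, let $t_o$ be a facility of $T$ nearest to $o$, at distance $\mu_o$. The facilities $t_o$ are called *central*. Put
$$y_j=o_j+\mu_{o(j)}-s_j,\qquad z_j=o_j+s_j-\mu_{o(j)},\qquad \Pi(T)=\sum_j\min\{o_j,s_j\}.$$
The triangle inequality gives
$$y_j,z_j\ge0,\qquad y_j+z_j=2o_j,\qquad d(o(j),h(j))\le\mu_{o(j)}+z_j. \tag{1}$$
Also, $\Pi(T)\le\mathrm{OPT}$, and closing facilities never decreases $\Pi$.

**Definition 2** (Stability). Let $x\ge1$ and $K_t=Q(T-t)-Q(T)$. An admissible set $T$ is *$x$-stable* if $|T|=1$, or if every $t\in T$ satisfies
$$K_t\ge0\quad\text{and}\quad c(T)-c(T-t)\le(x-1)K_t.$$

**Lemma 1.** For every nonempty $T^*\subseteq T$,
$$c(T)-c(T^*)\le\sum_{t\in T\setminus T^*}\bigl(c(T)-c(T-t)\bigr).$$

*Proof.* Let $\sigma$ and $\sigma^*$ be optimal assignments for $T$ and $T^*$. Draw an arc $\sigma(j)\to\sigma^*(j)$ for each client $j$. Decompose the arcs into cycles and into paths that lead from vertices of excess out-degree to vertices of excess in-degree. Reassigning the clients along any subfamily leaves each load between its values under $\sigma$ and $\sigma^*$.

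A facility $t\notin T^*$ has no incoming arc. Hence reassigning along the paths that start at $t$ gives a feasible solution for $T-t$, and changes the cost by at least $c(T-t)-c(T)$. Reassigning along the cycles and the paths that start in $T^*$ gives a feasible solution for $T$, so that change is nonnegative. These changes sum to $c(T^*)-c(T)$. ∎

**Lemma 2.** Suppose that $|T|\ge2$ and $K_t\ge0$ for all $t\in T$. There is a random nonempty set $T^*\subseteq T$ with
$$\mathbb E\,c(T^*)\le q(T)+2\,\mathrm{OPT},\qquad \sum_{t\in T}\Pr[t\notin T^*]\,K_t\le1.344\,\mathrm{OPT}-0.338\,\Pi(T).$$

*Proof.* Let $\gamma=0.672$ and $\ell_t=d(t,T-t)$. Call $j\in N_t$ *inner* if $t$ is not central, $j\in A_t$ and $s_j<\ell_t/2$. Put $\beta_j=\gamma$ for inner clients and $\beta_j=1/2$ for all others.

Split every cluster $C_o$ into blocks $H$ with $B\le|H|<2B$. A block $H\subseteq C_o$ chooses $h(j)$ with probability $\beta_j/|H|$ for each $j\in H$. With the remaining probability, which is at least $1-\gamma$, it chooses $t_o$.

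Let $\xi_t$ be the expected number of blocks that choose $t$. By integrality of bipartite degree constraints, the choices can be correlated so that this number is always $\lfloor\xi_t\rfloor$ or $\lceil\xi_t\rceil$. Let $T^*$ be the set of chosen facilities. Then $\omega_t:=\Pr[t\notin T^*]=(1-\xi_t)^+$. Assigning each block to its choice is feasible, so (1) gives
$$\mathbb E\,c(T^*)\le\sum_j(o_j+\mu_{o(j)}+\beta_jz_j)\le q(T)+2\,\mathrm{OPT}.$$

For $j\in N_t$, let $\delta_j=d(j,T-t)-s_j$. Then
$$K_t=\sum_{j\in N_t}\delta_j-0.7\,r_t,\qquad (\ell_t-2s_j)^+\le\delta_j\le\ell_t.$$
Every client outside $N_t$ is at distance at least $\ell_t/2$ from $t$.

*Central facilities.* We claim that
$$\omega_tK_t\le\lambda_t\sum_{j\in N_t}\delta_j\quad\text{for some }0\le\lambda_t\le\min\{\omega_t,1/2\}. \tag{2}$$
Let $m=|N_t|/B$. Since $\xi_t\ge1-\gamma+m/4$, we have $\omega_t\le(\gamma-m/4)^+$. If $m\ge1$, take $\lambda_t=\omega_t$. If $m=0$, take $\lambda_t=0$. Otherwise,
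$$r_t\ge(1-m)B\ell_t/2\ge\frac{1-m}{2m}\sum_{j\in N_t}\delta_j.$$
We take $\lambda_t=\omega_t(1.35-0.35/m)^+\le\omega_t$. This is below $1/2$, because the AM–GM inequality gives
$$(\gamma-m/4)(1.35-0.35/m)=0.9947-0.3375m-0.2352/m<0.44.$$

*Other facilities.* We claim that
$$\omega_tK_t\le\sum_{j\in N_t}\beta_j\delta_j-0.338\sum_{j\in N_t\text{ inner}}s_j. \tag{3}$$
Let $N_t$ contain $aB$ inner clients and $uB$ others, so that $a\le1$. Put
$$\omega=\max\{1/2,\ 1-\gamma a/2-u/4\}\ge\omega_t.$$
As $K_t\ge0$, it suffices to prove (3) with $\omega$ in place of $\omega_t$.

We have $r_t\ge\sum_{j\in N_t\text{ inner}}s_j+(1-a)B\ell_t/2$. After substituting this bound, an inner client contributes
$$(\omega-\gamma)\delta_j+(0.169-0.35\omega)\,2s_j$$
to the left side of (3) minus its right side. This is at most $J\ell_t$, where $J=\max\{\omega-\gamma,\ 0.169-0.35\omega\}$. Indeed, the second coefficient is always negative. If $\omega\ge\gamma$ we use $\delta_j\le\ell_t$, and otherwise we use $J<0$ and $\delta_j+2s_j\ge\ell_t$.

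The difference of the two sides is therefore at most $B\ell_tF$, where
$$F=aJ+u(\omega-1/2)-0.35\,\omega(1-a).$$
If $\omega=1/2$, then $J<0$ and $F\le0$. Otherwise $u=4(1-\omega)-2\gamma a$. For fixed $\omega$, $F$ is then affine in $a$, so it suffices to check the endpoints.

- If $a=0$, then $F=-4\omega^2+5.65\omega-2$.
- If $u=0$, then $\omega\ge0.664$ and $J=\omega-\gamma$, so $\gamma F=-2.7\omega^2+3.8088\omega-1.344$.
- If $a=1$, write $\omega=1/2+v$. Then $F$ is the larger of $-4v^2+1.656v-0.172$ and $-4v^2+0.306v-0.006$.

All four quadratics have negative discriminant, which proves (3).

*Summation.* For a block $H\subseteq C_o$, let $\eta_H=d(o,T-t_o)-\mu_o$. If $j\in H$ and $h(j)\ne t_o$, then $\delta_j\le y_j$ and $\eta_H\le z_j$. If $h(j)=t_o$, then $\delta_j\le y_j+\eta_H$. The facility $t_o$ is missing from $T^*$ only if $H$ chooses another one, so
$$\lambda_{t_o}\le\omega_{t_o}\le\sum_{j\in H:\,h(j)\ne t_o}\beta_j/|H|.$$
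Thus the terms $\eta_H$ contribute at most $|H|\lambda_{t_o}\eta_H\le\sum_{j\in H}\beta_jz_j$ to (2). Summing (2) and (3) gives
$$\sum_t\omega_tK_t\le\sum_j\beta_j(y_j+z_j)-0.338\sum_{j\text{ inner}}s_j.$$
An inner client contributes $1.344\,o_j-0.338\,s_j$, and any other client contributes $o_j$. Both are at most $1.344\,o_j-0.338\min\{o_j,s_j\}$. ∎

**Theorem 2.** Every $x$-stable set $T$ satisfies
$$e(T)\le2\,\mathrm{OPT}+(x-1)\bigl(1.344\,\mathrm{OPT}-0.338\,\Pi(T)\bigr).$$

*Proof.* If $|T|=1$, then $e(T)=0$. Otherwise, apply Lemma 1 to the set $T^*$ of Lemma 2, use stability, and take expectations. ∎

## 3 The approximation algorithm

Fix $L=10^4$ and $\varepsilon=1/L$. We first prove a lemma that controls the matching cost $p$ under swaps, and then describe and analyze the two phases. Randomness is used only in the analysis.

### 3.1 An exchange lemma for matchings

A *request* $g$ consists of $m_gB$ additional slots at a point $t_g$, where $m_g$ is a positive integer. Given $D\subsetneq T$, let $p_g(X)$ be the minimum cost of matching the slots of $g$ and of $T\setminus(X\cap D)$ to distinct clients.

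**Lemma 3.** Let $T$ be admissible, let $D\subsetneq T$, and let $Y$ be a finite set disjoint from $D$. Consider requests with $\sum_gm_g\le|D|+|Y|$. Suppose that the slots of $T\setminus D$ and of all requests can be matched simultaneously at cost $P^*$.

Then there are random sets $X_g\subseteq D\cup Y$ with $|X_g|=m_g$ such that $\Lambda_i=\sum_g\Pr[i\in X_g]$ is at most 2 for $i\in D$ and at most 1 for $i\in Y$, and
$$\sum_g\mathbb E\bigl[p_g(X_g)-p(T)\bigr]+\sum_{i\in D}(2-\Lambda_i)\bigl(p(T-i)-p(T)\bigr)\le2P^*. \tag{4}$$

*Proof.* **Paths.** Let $M$ attain $p(T)$, and let $M^*$ be the assumed matching. In $M\triangle M^*$, every request slot is an end of an alternating path. The other end is either a slot of some $i\in D$ or a client not matched by $M$. In the latter case we call the path *free*.

Let $a(P)$ and $b(P)$ be the costs of the $M$-edges and the $M^*$-edges of such a path $P$. Then $\sum_Pb(P)\le P^*$. A path between $i$ and $g$ satisfies $d(i,t_g)\le a(P)+b(P)$.

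Let $n_{ig}$ count the paths between $i$ and $g$, and let $f_g$ count the free paths of $g$. Then
$$\sum_gn_{ig}\le B,\qquad f_g+\sum_in_{ig}=m_gB.$$

**Probabilities.** For $v\in[0,B]^D$ with $\sum_iv_i\le m_gB$, define the *profile* of $v$ as follows. If $v$ has at most $m_g$ positive entries, the profile is the indicator of its support. Otherwise it is $(\min\{1,v_i/\theta\})_i$, where $\theta\in(0,B]$ is the unique *threshold* at which these entries sum to $m_g$.

Let $(\lambda^0_{ig})_i$ be the profile of $(n_{ig})_i$, and put
$$w_{ig}=\min\{n_{ig},\ B\lambda^0_{ig}-n_{ig}\}\ge0.$$
Then $\sum_iw_{ig}\le f_g$. If $w_{ig}>\sum_{g'\ne g}w_{ig'}$, call $g$ *dominant* at $i$ and lower $w_{ig}$ to that sum. Each $i$ has at most one dominant request. Now put $v_{ig}=n_{ig}-w_{ig}$, and let $(\lambda_{ig})_i$ be the profile of $(v_{ig})_i$. We claim that
$$\lambda_{ig}\le(n_{ig}+w_{ig})/B\quad\text{if $g$ is not dominant at $i$.} \tag{5}$$

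This is clear if $v_{ig}=0$. Otherwise the right side equals $\lambda^0_{ig}$, and we may assume $\lambda^0_{ig}<1$. Then the first profile has a threshold $\theta_0$, and $v_{ig}=\lambda^0_{ig}\theta_1$ with $\theta_1=2\theta_0-B>0$. Every $i'$ satisfies
$$v_{i'g}\ge2n_{i'g}-B\lambda^0_{i'g}\ge\lambda^0_{i'g}\theta_1.$$
So the second profile has the same support, and its threshold is at least $\theta_1$. Hence $\lambda_{ig}\le v_{ig}/\theta_1=\lambda^0_{ig}$, which proves (5).

Let $\Lambda_i=\sum_g\lambda_{ig}$. If $i$ has no dominant request, (5) gives $\Lambda_i\le2$. If $g$ is dominant at $i$, then $\sum_{g'\ne g}w_{ig'}\le n_{ig}$ and $\sum_{g'\ne g}n_{ig'}\le B-n_{ig}$. The other requests then contribute at most 1, so again $\Lambda_i\le2$.

Set $\lambda_{ig}=v_{ig}=0$ for $i\in Y$. While some $g$ has $\sum_i\lambda_{ig}<m_g$, some $i\in D\cup Y$ has $\Lambda_i<1$. Raise $\lambda_{ig}$ until one of these two inequalities is tight. The profile of such a request equals 1 on its support, so only entries with $v_{ig}=0$ are raised.

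Choose $X_g$ of size $m_g$ with marginals $\lambda_{ig}$. Give each $i\in X_g$ the *load* $\tau_{ig}=v_{ig}/\lambda_{ig}\le B$. For fixed $g$, all elements with $0<\lambda_{ig}<1$ have the same load, namely the threshold or zero. Hence the loads in $X_g$ always sum to $\sum_iv_{ig}$.

**Transport plans.** Regard $M$ as placing one unit of client mass on each slot. *Switching* a fraction $\alpha$ of a path $P$ changes the cost by $\alpha(b(P)-a(P))$. It brings mass $\alpha$ to the request and, unless $P$ is free, removes mass $\alpha$ from its end in $D$. We may also ship mass between points at metric cost, and discard mass.

Suppose a plan switches each path by a total fraction of at most 1 and fills all required slots. By the triangle inequality and integrality of bipartite matching, its cost is an upper bound on the minimum matching cost.

For each $i\in D$, no $w_{ig}$ exceeds half of $\sum_gw_{ig}$. Lay these amounts out as arcs of a circle and pair antipodal points. This gives symmetric numbers $\nu^i_{gg'}\ge0$ with $\nu^i_{gg}=0$ and $\sum_{g'}\nu^i_{gg'}=w_{ig}$. For a path $P$ between $i$ and $g$, put $w_P=w_{ig}/n_{ig}$. Also put $\kappa_i=2-\sum_gv_{ig}/B\ge1$.

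The plan for $p_g(X_g)$ has four steps.

1. Switch all free paths of $g$.
2. Switch a fraction $w_P$ of every other path $P$ of $g$. Refill each $i\in D$ by shipping $\nu^i_{gg'}$ to it from each $t_{g'}$. Obtain the mass needed at $t_{g'}$ by switching all free paths of $g'$ equally.
3. Ship $\tau_{ig}$ from each $i\in X_g\cap D$ to $t_g$.
4. For each $i\in X_g\cap D$ and each path $P$ between $i$ and any request, switch a further fraction $(1-w_P)(1-\tau_{ig}/B)/\kappa_i$. Discard the mass that arrives.

The plan for $p(T-i)$ is step 4 alone, applied to $i$ with load zero.

These plans are valid. Request $g$ receives $f_g+\sum_i(w_{ig}+v_{ig})=m_gB$ units, and every facility that stays open keeps $B$ units. Steps 3 and 4 take at most $B$ units from a closed facility. A non-free path is switched by at most $w_P+(1-w_P)$. Finally, over all plans together, step 2 draws $\sum_iw_{ig'}\le f_{g'}$ units from the free paths of $g'$, and it never does so in the plan for $g'$ itself.

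**Cost.** Weight the plans as in (4). A free path is switched with total weight at most 2, so it costs at most $2b(P)$.

Consider a path $P$ between $i$ and $g$. It is switched with weight $w_P$ in step 2. It is switched with weight $1-w_P$ in step 4, because
$$\sum_{g'}\lambda_{ig'}(1-\tau_{ig'}/B)+2-\Lambda_i=\kappa_i.$$
The weighted mass shipped between $i$ and $t_g$ is $w_{ig}+v_{ig}=n_{ig}$, which is one unit per path. So $P$ is charged at most $(b(P)-a(P))+(a(P)+b(P))=2b(P)$. Summing over all paths proves (4). ∎

### 3.2 Phase I: local search

Let $\Psi(T)=p(T)+27\,Q(T)$. Start from any single facility, and apply the following operations for as long as possible.

- If $|T|\ge2$ and $\Psi(T-t)<\Psi(T)$, close $t$.
- If an admissible $T'$ has $|T\setminus T'|\le L$, $|T'\setminus T|\le L$ and $\Psi(T')<(1-\frac{\varepsilon}{3k})\Psi(T)$, replace $T$ by $T'$.

Since $10\Psi$ is a nonnegative integer, the second operation occurs polynomially many times. The first occurs fewer than $k$ times in a row. Thus the phase takes polynomial time. In this subsection, $T$ denotes its output, and $q,Q,\Pi,\Psi$ are evaluated at $T$.

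**Lemma 4.** $T$ is 28-stable.

*Proof.* Let $|T|\ge2$ and $t\in T$. The first operation does not apply, so $0\le p(T)-p(T-t)\le27K_t$. It remains to show that $c(T)-c(T-t)\le p(T)-p(T-t)$.

Let $M$ attain $p(T)$. Let $M'$ be a matching of the slots of $T-t$ contained in an optimal assignment $\sigma$ for $T-t$. The alternating paths from the slots of $t$ end at clients not matched by $M'$. Exchange the edges of $M$ and $M'$ on these paths.

Then $M$ becomes a matching for $T-t$, so its cost falls by at most $p(T)-p(T-t)$. The cost of $M'$ rises by the same amount. The new $M'$ fills all slots of $T$ and still covers all its former clients. Assigning the uncovered clients by $\sigma$ proves the inequality. ∎

To bound $Q$, we construct a weighted family of test moves.

*Marks.* Call $C_o$ *small* if $|C_o|<2B$, and *large* otherwise. Partition each $C_o$ into $\lceil|C_o|/(4B)\rceil$ cells of size at most $4B$. Each cell independently marks at most one of its clients, each with probability $1/(4B)$.

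Put $\pi(o)=h(j)$ if $C_o$ is small and contains a marked client $j$, and put $\pi(o)=t_o$ otherwise. Define
$$T^*=\pi(O)\cup\{h(j):j\text{ marked}\},\qquad D=T\setminus T^*,\qquad O_t=\pi^{-1}(t).$$
Let $Y$ consist of $T^*\setminus\pi(O)$ and $k-|T|$ dummy elements. Closing a dummy has no effect. Call $t$ *crowded* if $|O_t|>L$.

*Requests.* If $2\le|O_t|\le L$, create one request at $t$ with $m_g=|O_t|-1$. If $t$ is crowded, create $|O_t|-1$ requests at $t$, each with $m_g=1$. Then $\sum_gm_g=|O|-|\pi(O)|\le|D|+|Y|$.

To fill the slots of $T^*$ and of the requests, send $B$ clients of each $C_o$ to $\pi(o)$. Each $t\in T^*\setminus\pi(O)$ equals $h(j)$ for a marked client $j$ of a large cluster, and we send it $B$ further clients of that cluster. There are enough clients, because a large cluster has at most $\lfloor|C_o|/B\rfloor-1$ cells. This matching costs $P^*\le\mathrm{OPT}+W+W'$, where
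$$W=B\sum_{o\in O}d(o,\pi(o)),\qquad W'=B\sum_{j\text{ marked, in a large cluster}}(o_j+s_j).$$

*Moves.* Apply Lemma 3 and take the following moves. A random move stands for its outcomes, weighted by their probabilities.

- For each $t$ with $1\le|O_t|\le L$, close $t$ and the set $X_g$ of its request, if any, and open $O_t$. The weight is 1.
- For each request $g$ at a crowded $t$, close $X_g$ and open a uniformly random member of $O_t$. The weight is 1.
- Close a single $i\in D$ with weight $2-\Lambda_i$, or a single $i\in T^*\setminus\pi(O)$ with weight $1-\Lambda_i$.

Each move gives an admissible set, and it opens and closes at most $L$ facilities each. The total weight is at most $3k$. Moreover:

(a) Each $o\in O$ is opened with weight between $1-\varepsilon$ and 1.

(b) Facilities in $D$ are closed with weight 2, crowded ones with weight 0, and all others with weight 1.

(c) After any move, $o$ or $\pi(o)$ is open, for every $o\in O$.

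For a function $f$ of facility sets, let $\Delta f$ be the weighted sum of its changes over these moves. Expectations below are over the marks.

**Lemma 5.** $\mathbb E[W+W']\le\mathrm{OPT}+q$ and $\mathbb E\,\Delta p\le5\,\mathrm{OPT}+3q$.

*Proof.* Let $S_o=\sum_{j\in C_o}(o_j+s_j)=|C_o|\mu_o+\sum_{j\in C_o}z_j$. By (1), a small cluster contributes at most $B\mu_o+\frac14\sum_{j\in C_o}z_j\le S_o$ to $\mathbb E[W+W']$. A large cluster contributes at most $S_o/2+S_o/4$. This proves the first bound.

When $o$ is opened, move $B$ matched clients from $\pi(o)$ to $o$. This costs at most $W$ in total. Closing members of $Y$ only removes slots. Lemma 3 therefore gives $\Delta p\le2P^*+W$, and the second bound follows. ∎

**Lemma 6.** $\mathbb E\,\Delta Q\le4.26\,\mathrm{OPT}+\Pi-Q+\varepsilon(1.4\,\mathrm{OPT}+1.7q)$.

*Proof.* If a move closes $t$ and produces $T'$, call $\sum_{j\in N_t}(d(j,T')-s_j)^+$ the *loss* of $t$ in that move. Let $U_t$ be the total weighted loss of $t$. Opening $o(j)$ saves client $j$ at least $(s_j-o_j)^+$, and these amounts sum to $q-\Pi$. By (a) and (b),
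$$\Delta q\le\sum_tU_t+\Pi-q+\varepsilon q,\qquad \Delta r\le\mathrm{OPT}-r(T)-r(D)+\sum_{t\text{ crowded}}r_t. \tag{6}$$
For crowded $t$, average the inequality $r_t\le r_o+B\,d(o,t)$ over $o\in O_t$. This bounds the last sum by $\varepsilon(\mathrm{OPT}+W)$, whose expectation is at most $\varepsilon(2\,\mathrm{OPT}+q)$.

By (c), the loss of $t$ in any move is at most $y(N_t)+Z_t$, where
$$y(N_t)=\sum_{j\in N_t}y_j,\qquad Z_t=\sum_{j\in N_t}\bigl(d(o(j),\pi(o(j)))-\mu_{o(j)}\bigr)\ge0.$$
Only small clusters contribute to $Z_t$, so (1) gives $\sum_t\mathbb E Z_t\le\frac12\sum_jz_j$. We claim that
$$\mathbb E U_t\le1.78\,y(N_t)+2\,\mathbb E Z_t+0.7\,r_t\Pr[t\in D]. \tag{7}$$

By (b), this holds whenever $\Pr[t\in D]\le0.78$. A central facility lies in $D$ with probability at most $1/2$. Any other facility $t$ lies in $D$ exactly when $N_t$ has no mark. A fixed set of at least $B$ clients has no mark with probability at most $\exp(-1/4)<0.78$. So it remains to consider a non-central $t$ with $|N_t|<B$.

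Suppose that $t\in D$ and some $j\in A_t$ is marked. Then $t$ is closed with weight 2, while $h(j)\in T^*$ is closed with weight at most 1. Hence moves of total weight at least 1 close $t$ and keep $h(j)$. In each of them the loss of $t$ is at most $B\,d(t,h(j))\le2B\,d(t,j)$. In all cases, therefore,
$$U_t\le y(N_t)+2Z_t+y(N_t)\,\mathbf 1[A_t\text{ has no mark}]+\mathbf 1[t\in D]\sum_{j\in A_t\text{ marked}}2B\,d(t,j).$$
Given that $N_t$ has no mark, each client is marked with probability at most $\frac{1/(4B)}{1-1/4}=\frac1{3B}$. The last term thus has expectation at most $\frac23r_t\Pr[t\in D]$, which proves (7).

Summing (7) over $t$ gives
$$\mathbb E\Bigl[\sum_tU_t-0.7\,r(D)\Bigr]\le1.78\sum_jy_j+\sum_jz_j\le3.56\,\mathrm{OPT}.$$
Together with (6), this proves the lemma. ∎

**Theorem 3.** Phase I returns a 28-stable set with $Q\le5.01\,\mathrm{OPT}+\frac98\Pi$.

*Proof.* Stability is Lemma 4. The second operation applies to no test move, so $\Delta\Psi\ge-\varepsilon\Psi$. Lemmas 5 and 6, with $q\le Q$, give
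$$24Q\le120.02\,\mathrm{OPT}+27\,\Pi+\varepsilon(\Psi+38\,\mathrm{OPT}+46Q).$$
By Theorem 2, $e(T)\le39\,\mathrm{OPT}$. Since $p(T)\le c(T)$, we get $\Psi\le39\,\mathrm{OPT}+28Q$. The error term is therefore at most $\varepsilon(77\,\mathrm{OPT}+74Q)$.

Using $\Pi\le\mathrm{OPT}$, we first obtain $Q\le7\,\mathrm{OPT}$. Substituting this into the error term gives $24Q\le120.08\,\mathrm{OPT}+27\,\Pi$. ∎

### 3.3 Phase II: closing facilities

Let $T_0$ be the output of Phase I. Define
$$\Phi_x(T)=Q(T)+e(T)/x,\qquad x_i=28-i\varepsilon\quad(0\le i\le N),$$
where $N=27/\varepsilon$, so that $x_N=1$.

For $i=1,\dots,N$, start from $T_{i-1}$. While at least two facilities remain and closing one of them lowers $\Phi_{x_i}$, close it. Call the result $T_i$. Finally, output an optimal feasible assignment for $T_N$.

**Lemma 7.** Each $T_i$ is $x_i$-stable.

*Proof.* For $i=0$ this is Lemma 4. Let $i\ge1$, $T=T_i$, $|T|\ge2$ and $t\in T$. Put $\Gamma=c(T)-c(T-t)$ and $\delta=q(T-t)-q(T)$. The stopping rule says that $\Gamma+\delta\le x_iK_t$.

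In an optimal assignment for $T$, send the clients of $t$ to their nearest remaining facilities. This adds at most $\delta$ to the cost, so $\Gamma+\delta\ge0$ and hence $K_t\ge0$. Since $K_t\le\delta$, we also have $\Gamma\le(x_i-1)K_t$. ∎

**Theorem 4.** Let $G=1.344\,\mathrm{OPT}-0.338\,\Pi(T_0)$. Then
$$c(T_N)\le Q(T_0)+2\,\mathrm{OPT}+\tfrac{10}{3}G.$$

*Proof.* Since $T_i\subseteq T_0$, we have $\Pi(T_i)\ge\Pi(T_0)$. Lemma 7 and Theorem 2 give
$$e(T_i)\le(2\,\mathrm{OPT}-G)+x_iG.$$
Telescoping the inequalities $\Phi_{x_i}(T_i)\le\Phi_{x_i}(T_{i-1})$ yields
$$c(T_N)\le\Phi_1(T_N)\le Q(T_0)+\frac{e(T_0)}{x_0}+\sum_{i=1}^N\Bigl(\frac1{x_i}-\frac1{x_{i-1}}\Bigr)e(T_{i-1}).$$
The coefficients of the $e$-terms sum to 1. Hence
$$c(T_N)\le Q(T_0)+2\,\mathrm{OPT}+G\sum_{i=1}^N\frac{\varepsilon}{x_i}.$$
Finally, $G\ge0$, and the last sum is at most $\ln28+\varepsilon<10/3$. ∎

### 3.4 Combining the bounds

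Both phases are deterministic and take polynomial time. The output opens at most $k$ facilities, each serving at least $B$ clients. By Theorems 3 and 4,
$$c(T_N)\le(5.01+2+4.48)\,\mathrm{OPT}+\Bigl(\frac98-\frac{3.38}{3}\Bigr)\Pi(T_0)\le11.49\,\mathrm{OPT},$$
because the coefficient of $\Pi(T_0)$ is negative. This proves Theorem 1.

## 4 Conclusion

We have given an 11.5-approximation for LBK that works directly on the original instance. The swap size is a large constant, so the running time is polynomial but not practical. The proof relies on all facilities having the same lower bound. We leave open whether the method extends to non-uniform bounds, and how close the ratio can be brought to that of k-median.

## References

1. Cohen-Addad V, Grandoni F, Lee E, Schwiegelshohn C, Svensson O. A (2+ε)-approximation algorithm for metric k-median. arXiv:2503.10972
2. OpenAI. The approximation threshold for metric k-median. Preprint, 2026, github.com/openai/math
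3. Karger D R, Minkoff M. Building Steiner trees with incomplete global knowledge. In: FOCS, 2000
4. Guha S, Meyerson A, Munagala K. Hierarchical placement and network design problems. In: FOCS, 2000
5. Svitkina Z. Lower-bounded facility location. ACM Trans Algorithms, 2010, 6
6. Ahmadian S, Swamy C. Improved approximation guarantees for lower-bounded facility location. In: WAOA, 2012. arXiv:1104.3128
7. Wu X L, Shi F, Guo Y T, et al. An approximation algorithm for lower-bounded k-median with constant factor. Sci China Inf Sci, 2022, 65: 140601
8. Han L, Hao C, Wu C, Zhang Z. Approximation algorithms for the lower-bounded k-median and its generalizations. In: COCOON, 2020
9. Arutyunova A, Schmidt M. Achieving anonymity via weak lower bound constraints for k-median and k-means. arXiv:2009.03078
10. Bera S K, Chakrabarty D, Flores N J, Negahbani M. Fair algorithms for clustering. arXiv:1901.02393
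11. Arya V, Garg N, Khandekar R, et al. Local search heuristics for k-median and facility location problems. SIAM J Comput, 2004, 33: 544–562
12. Gupta A, Tangwongsan K. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554
13. Cohen-Addad V, Gupta A, Hu L, Oh H, Saulpic D. An improved local search algorithm for k-median. arXiv:2111.04589
14. Aggarwal A, Louis A, Bansal M, et al. A 3-approximation algorithm for the facility location problem with uniform capacities. Math Program, 2013, 141: 527–547
15. Guha S, Khuller S. Greedy strikes back: improved facility location algorithms. J Algorithms, 1999, 31: 228–248
16. Mahdian M, Ye Y, Zhang J. Approximation algorithms for metric facility location problems. SIAM J Comput, 2006, 36: 411–432
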